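# Four Rates for Adaptive Wage Setting

Claude

*Autonomous unpublished manuscript*

## A Classification of Piecewise Polynomial Threshold Games with Asymmetric Feedback

**Abstract**

A firm that posts a wage learns a worker's productivity only if the worker accepts. We determine how feedback of this asymmetric kind affects the speed of learning in a general class of games. The learner posts one number, rewards are piecewise polynomial, and comparisons between that number and finitely many hidden values decide which values are disclosed. Suppose the hidden values have bounded marginal densities. Then the minimax regret of every non-trivial game over $K$ periods, in the worst case over the density bound and a known transfer schedule, is of order $K^{1/2}$, $K^{3/5}$, $K^{2/3}$ or $K$, up to logarithmic factors. Four linear conditions decide the case, and one algorithm attains all three sub-linear rates. The same rates hold for arbitrary sequences, unless the reward can jump both up and down at the same wage, in which case the rate is linear. For wage setting, a two-applicant hiring auction and bilateral trade, the lower bounds need no transfer schedule. The rate $K^{3/5}$ occurs in simple hiring problems, and only under asymmetric feedback.

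Key Words: Adaptive Policy Design, Asymmetric Feedback, Partial Monitoring, Minimax Regret, Monopsony

## 1 Introduction

What a market participant learns from an offer depends on how the offer is received. [Gonzalez Perez, 2023] studies this dependence for a monopsonist who observes productivity only after a hire, in what that paper calls the generalised monopolist problem (GMP). It names such feedback *asymmetric*, as opposed to *full* feedback, which reveals every hidden value, and *realistic* feedback, which reveals only comparisons with the wage.

That paper leaves three questions about feedback open. It conjectures that the GMP has linear regret under realistic feedback. It asks whether realistic or asymmetric feedback is more useful to a "talent-hunter" firm. Most broadly, it suggests that asymmetric feedback may produce interesting regret rates in canonical problems. We answer the last question for a whole class of games, and the first two follow as special cases.

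**Contribution to the Literature.** We define *threshold games*, in which one posted number is compared with finitely many hidden values, rewards are piecewise polynomial, and the comparisons determine what is disclosed. The class contains wage setting, posted pricing, adaptive welfare maximisation, first-price bidding, reserve pricing and single-price bilateral trade.

Our main result, Theorem 4, assigns to every non-trivial threshold game an exponent

$$\alpha\in\{1/2,\ 3/5,\ 2/3,\ 1\},$$

which can be computed by finite linear algebra. Under bounded marginal densities, regret $\mathcal O(K^\alpha\log^2K)$ is attainable in stochastic and adversarial environments alike. We also determine when the density assumption can be dropped for adversarial sequences.

The matching lower bounds use a sufficiently large density bound and, in general, a known wage-dependent transfer added to the reward. We prove that the transfer is unnecessary in all the applications of Section 6.

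Two consequences describe the role of asymmetry. First, no disclosure rule in the class produces an exponent between $2/3$ and $1$. Second, asymmetry adds exactly one exponent to those available under symmetric disclosure, namely $3/5$. For example, this is the exponent of a profit-maximising firm that learns productivity after every hire and the reservation wage after unprofitable hires.

**Paper Structure.** Section 2 defines the games and Section 3 reviews earlier work. Section 4 states the classification. Section 5 presents the algorithm and the bounds. Section 6 gives economic applications and Section 7 concludes. The longer proofs are in the Appendix.

## 2 Set-Up, Notation and Regret

**Set-Up.** In period $i=1,\dots,K$ a firm posts a wage $x_i\in[0,1]$ and meets a hidden type $z_i\in\Omega=(0,1)^d$. We write $z(j)$ for the $j$th coordinate of $z$. In the GMP, $z=(u,v)$ consists of a productivity and a reservation wage, and the reward is

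$$S(x,z)=\mathbb 1(v\le x)\big(u-x+\lambda(x-v)\big),\qquad 0\le\lambda<1. \tag{1}$$

The *pattern* of a type at wage $x$ is $A(x,z)=\{j:z(j)\le x\}$. An *order expression* is a function built from the coordinates of $z$ using minima and maxima, such as a single coordinate or the second highest one. Its value is always one of the coordinates, and it commutes with any non-decreasing map applied to all coordinates.

**Definition 1.** *Threshold Game.* A threshold game consists of a reward and a feedback function of the following form.

- The reward is $S(x,z)=P_{A(x,z)}(x,z)$, where each $P_A$ is a polynomial in $x$ and finitely many order expressions. Let $m\ge1$ bound the degrees.
- Each pattern $A$ has a label $\sigma(A)$, and each label has a finite, possibly empty, list of order expressions. The signal $\psi(x,z)$ consists of the label $\sigma(A(x,z))$ and the values at $z$ of the expressions in its list. These values are *disclosed*.

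Feedback is *symmetric* if all labels have the same list.

Full and realistic feedback are both symmetric. The GMP has two labels, "refused" and "hired", and only the second discloses $u$. The firm knows the game and observes only $\psi_i=\psi(x_i,z_i)$, so it need not see its reward.

A game is *trivial* if, for all wages $x,x'$, the difference $S(x',z)-S(x,z)$ does not depend on $z$. There is then nothing to learn.

**Regret.** The firm's payoff is $S(x,z)+c(x)$, where the *transfer schedule* $c$ is a known Lipschitz function, such as a tax on posted offers. The usual problem has $c=0$. Regret is

$$\mathcal R_K=\sup_{x\in[0,1]}\mathbb E\sum_{i=1}^K\big[S(x,z_i)+c(x)-S(x_i,z_i)-c(x_i)\big].$$

A distribution on $\Omega$ is *$M$-smooth* if each coordinate has density at most $M$. Dependence between coordinates is unrestricted, so $v$ may be a function of $u$. We consider three classes of environments.

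- *Stochastic:* the types are independent draws from one $M$-smooth distribution.
- *Smooth adversarial:* the types form any random sequence, independent of the firm's randomisation, in which each $z_i$ is $M$-smooth.
- *Adversarial:* the types form any fixed sequence.

Minimax regret is the infimum over policies of the supremum of $\mathcal R_K$ over the class.

**Notation.** For a finite signed measure $\delta$ on $\Omega$, write $\delta S_x=\int S(x,z)\,\delta(dz)$. For $y\in(0,1)$, let $y^-$ denote a wage just below $y$, so that $S(y^-,z)$ and $\psi(y^-,z)$ are left limits. The *jump* of the reward is

$$J_y(z)=S(y,z)-S(y^-,z).$$

It vanishes unless some coordinate equals $y$. In the GMP, $J_y(z)=(u-y)\mathbb 1(v=y)$ is the profit on a marginal worker.

Let $\Lambda$ bound both the absolute value and the sup-norm Lipschitz constant of every $P_A$ on $[0,1]^{1+d}$. For $x<x'$,

$$\Big|S(x',z)-S(x,z)-\sum_{y\in(x,x']}J_y(z)\Big|\le\Lambda(x'-x), \tag{2}$$

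where $J_1=0$ and at most $d$ terms of the sum are non-zero. The letter $C$ denotes constants that may depend on the game, $c$ and $M$, but not on $K$. Lower bounds are asserted for all sufficiently large $K$.

## 3 Literature Review

Finite partial monitoring games have minimax regret of order $0$, $K^{1/2}$, $K^{2/3}$ or $K$ [Bartók et al., 2014], and a parallel result holds for feedback graphs [Alon et al., 2015]. Our conditions (G) and (P) below adapt the global and local observability conditions of that theory. Its rates do not transfer to a continuum of wages, because its constants depend on the number of actions. With infinitely many outcomes, every exponent in $[1/2,1]$ is possible [Lattimore, 2022]. [Kirschner et al., 2023] list exact rates for continuous action sets as an open direction in linear partial monitoring.

Economic threshold games have been analysed one at a time. Examples include posted prices [Kleinberg and Leighton, 2003], reserve prices [Cesa-Bianchi et al., 2017], bidding with censored feedback [Han et al., 2020], bilateral trade [Cesa-Bianchi et al., 2021] and social welfare [Cesa-Bianchi et al., 2025]. [Chen et al., 2026] and [Jin, 2026] study bilateral trade when one side's value is observed, with two-price mechanisms that lie outside our class.

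The closest work is [Cesa-Bianchi et al., 2024], which treats first-price bidding with unknown values, that is, reward (1) with $\lambda=0$, under four feedback models. Its authors obtain the exponents $1/2$, $2/3$ and $1$, and remark that the agreement with finite partial monitoring is surprising. Theorem 4 shows how far this agreement extends. Their smoothness assumption bounds the joint density. Our upper bounds cover that case, whereas our lower bounds use the larger class with bounded marginals.

The exponent $3/5$ also arises in pricing from curvature assumptions on demand, as in [Dai et al., 2026]. Here it comes from the disclosure rule. The mechanism is related to the trade-off between price queries and value samples studied by [Jin et al., 2026].

Several of our tools have precedents. Estimating unobserved surplus with a random threshold goes back to the integral formulas of [Cesa-Bianchi et al., 2021], [Azar et al., 2022] and [Cesa-Bianchi et al., 2025]. Tree-based learning and estimation appear in [Cesa-Bianchi et al., 2017] and [Martin et al., 2022]. Adding a logarithmic barrier to the entropy is due to [Bubeck et al., 2018]. Hiding a good price in one of many short intervals follows [Kleinberg and Leighton, 2003].

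## 4 Feedback Asymmetry and Information Requirements

### 4.1 Four Observability Conditions

A *perturbation* is a finitely supported signed measure $\delta$ on $\Omega$. It is *invisible at* $x$ if $\delta\{z:\psi(x,z)=\varsigma\}=0$ for every signal $\varsigma$. It is *$y$-invisible at* $x$ if this holds for every signal that discloses the number $y$.

**Definition 2.** *Observability.* Consider the following conditions, in which $x,x'$ range over $[0,1]$ and $y$ over $(0,1)$.

- **(G)** *Global.* If $\delta$ is invisible at every wage, then $\delta S_x=\delta S_{x'}$.
- **(P)** *Pairwise.* If $\delta$ is invisible at $x$ and $x'$, then $\delta S_x=\delta S_{x'}$.
- **(GM)** *Global marginal.* If $\delta$ is $y$-invisible at every wage, then $\delta J_y=0$.
- **(LM)** *Local marginal.* If $\delta$ is $y$-invisible at $y^-$ and $y$, then $\delta J_y=0$.

Clearly (P) implies (G), and (LM) implies (GM). The *exponent* of the game is

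$$\alpha=\begin{cases}1/2&\text{if (P) and (LM) hold,}\\ 3/5&\text{if (P) and (GM) hold but (LM) fails,}\\ 2/3&\text{if (G) holds but (P) or (GM) fails,}\\ 1&\text{if (G) fails.}\end{cases}$$

**Interpretation.** The first two conditions ask whether two wages can be compared at all, and whether they can be compared without trying a third. The marginal conditions ask whether the effect of a small wage increase can be measured from observations that single out the marginal types. Such observations are rare, so they give estimates with small variance. Under (LM) they are available at the wages being compared. Under (GM) alone, the firm may have to obtain them at a distant and costly wage.

### 4.2 The Classification

**Definition 3.** *One-Sided and Flexible Rewards.* A reward is *one-sided* if there are no $y,z,z'$ with $J_y(z)>0>J_y(z')$. It is *flexible* if, for all $0<a<b<1$ and every Lipschitz $f$, there is a finite measure $\rho\ge0$ with bounded marginal densities such that every $x\in[a,b]$ maximises $\rho S_x-f(x)$ over $[0,1]$.

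Flexibility says that a population of types can imitate a transfer schedule.

**Theorem 4.** *Classification of Threshold Games.* Consider a non-trivial threshold game with exponent $\alpha$.

1. For every $c$ and $M$, minimax regret is $\mathcal O(K^\alpha\log^2K)$ in the stochastic and smooth adversarial classes.
2. For some $c$ and $M$ independent of $K$, minimax regret is $\Omega(K^\alpha)$ in both classes.
3. If the reward is one-sided, adversarial minimax regret is $\mathcal O(K^\alpha\log^2K)$ for every $c$ and $\Omega(K^\alpha)$ for some $c$. Otherwise it is $\Omega(K)$ for some $c$, even under full feedback.
4. If the reward is flexible, all these lower bounds hold with $c=0$, for sufficiently large $M$ where smoothness applies.

**Corollary 5.** *The Role of Asymmetry.* A game with symmetric feedback cannot have exponent $3/5$.

*Proof:* Assume (P) and (GM), and let $\delta$ be $y$-invisible at $y^-$ and $y$. Under symmetric feedback, whether a type discloses $y$ does not depend on the wage. Let $\delta_1$ be the restriction of $\delta$ to the types that do. Then $\delta-\delta_1$ is $y$-invisible everywhere, so $(\delta-\delta_1)J_y=0$. The measure $\delta_1$ is invisible at $y$ and at every $x<y$ close enough to $y$. By (P), $\delta_1S_x=\delta_1S_y$, and letting $x\uparrow y$ gives $\delta_1J_y=0$. Hence (LM) holds. $\square$

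## 5 Bounds on Threshold Games

### 5.1 An Algorithm for Threshold Games

**Reduction to Ranks.** We first replace the reward by an unbiased version that depends only on an ordering. Draw $\tau_1,\dots,\tau_m$ independently and uniformly from $(0,1)$. For $0\le k\le m$ and $t_1,\dots,t_k\in[0,1]$, put

$$U_\tau(t_1,\dots,t_k)=\frac1{m!}\sum_{\pi}\prod_{j=1}^k\mathbb 1(\tau_{\pi(j)}<t_j),$$

where $\pi$ runs over the permutations of $\{1,\dots,m\}$. This function is symmetric in its arguments and has mean $t_1\cdots t_k$.

Fix an expansion of each $P_A$ into monomials in $x$ and order expressions. Replacing each monomial by $U_\tau$ of its factors defines a bounded reward $\tilde S$ with $\mathbb E_\tau\tilde S(x,z)=S(x,z)$. Call $W=\{0,1,\tau_1,\dots,\tau_m\}$ the set of *probes*.

For $0\le x<x'\le1$, a *representation* is an identity, valid for all $z$, of the form

$$\tilde S(x',z)-\tilde S(x,z)=f'(\psi(x',z))-f(\psi(x,z))+\sum_{w\in W}g_w(\psi(w,z)). \tag{3}$$

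It is *pairwise* if all $g_w$ are zero. It is *sparse* if each term on the right vanishes whenever $(x,x']$ contains no coordinate of $z$ and no $\tau_j$.

**Lemma 6.** *Bounded Representations.* Let the $\tau_j$ be distinct and different from $x$ and $x'$. Then there is

- a representation under (G),
- a pairwise representation under (P),
- a sparse representation under (G) and (GM),
- a representation that is both pairwise and sparse under (P) and (LM).

Its functions are read from finitely many tables and are bounded by a constant depending only on the game.

**Proposition 7.** *Finite Test.* Given the feedback function and the monomials of the reward, each condition in Definition 2 is equivalent to a computable finite system of linear equations in the coefficients of the $P_A$.

Both statements are proved in Appendix 8.1.

**Estimates.** Let $\alpha<1$. Set $\eta=K^{-\alpha}$ and $\gamma=K^{\alpha-1}$, and let $N=2^L$ be the least power of two with $N\ge1/\gamma$. The grid is $\mathcal X=\{0,\frac1{N-1},\dots,1\}$. Halve it repeatedly into *blocks* of consecutive wages, from the whole grid at level $0$ to singletons at level $L$. Write $I^+$ for the parent of a block $I$.

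The firm maintains a distribution $q$ on the grid. In an *ordinary* period it samples from $q$, and in a *probing* period it samples uniformly from $W$. Given (3), define

$$\hat D(x',x)=\begin{cases}\dfrac{\mathbb 1(x_i=x')f'(\psi_i)}{(1-\gamma)q(x')}-\dfrac{\mathbb 1(x_i=x)f(\psi_i)}{(1-\gamma)q(x)}&\text{in an ordinary period,}\\[3mm] (m+2)\,g_{x_i}(\psi_i)/\gamma&\text{in a probing period.}\end{cases}$$

Put $\hat D(x,x')=-\hat D(x',x)$ and $\hat D(x,x)=0$. With $I$ ranging over the blocks at levels $1,\dots,L$, let

$$\hat D_I=\sum_{x\in I}\sum_{x'\in I^+}\frac{q(x)q(x')}{q(I)q(I^+)}\hat D(x,x'),\qquad \hat S_i(x)=c(x)+\sum_{I\ni x}\hat D_I. \tag{4}$$

The representations from Lemma 6 used inside $\hat D_I$ are chosen as follows.

- If $\alpha=1/2$, they are pairwise and sparse.
- If $\alpha=3/5$, they are pairwise when $q(I)>\sqrt\gamma$, and sparse otherwise.
- If $\alpha=2/3$, they are those given by (G).

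Finally, let $\Psi(q)=\eta^{-1}\sum_xq(x)\log q(x)-\beta\sum_x\log q(x)$, where $\beta=2C_0L$ and the constant $C_0$ is fixed in Appendix 8.2.

> **Algorithm 1** Block Comparisons with Probing
>
> **for** $i=1,\dots,K$
>
> 1. **Set** $q_i$ to the distribution on $\mathcal X$ that maximises $\langle q,\sum_{j<i}\hat S_j\rangle-\Psi(q)$.
> 2. **Draw** fresh $\tau_1,\dots,\tau_m$.
> 3. **Sample** $x_i$ from $q_i$ with probability $1-\gamma$, and uniformly from $W$ otherwise.
> 4. **Observe** $\psi_i$ and compute $\hat S_i$ from (4) with $q=q_i$.
>
> **end for**

### 5.2 Upper Bounds on the Algorithm

**Theorem 8.** *Upper Bound on Regret of Algorithm 1.* Let $\alpha<1$. On every sequence of types, the expected regret of Algorithm 1 against the best wage in $\mathcal X$ is $\mathcal O(K^\alpha\log^2K)$. The same bound holds against all wages in $[0,1]$ if the environment is smooth adversarial or the reward is one-sided.

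The proof is in Appendix 8.2. For intuition about $3/5$, divide the wage range into $B$ intervals. Comparing them by pairwise estimates costs about $\sqrt{BK}$. Only about a fraction $1/B$ of types is marginal in a typical interval, so $n$ probes measure differences inside it with error about $1/\sqrt{Bn}$. The total cost $\sqrt{BK}+n+K/\sqrt{Bn}$ is of order $K^{3/5}$ when $B=K^{1/5}$ and $n=K^{3/5}$.

### 5.3 Lower Bounds on Threshold Games

**Theorem 9.** *Stochastic Lower Bounds.* In each case below there are $c$ and $M$, independent of $K$, for which stochastic minimax regret is

1. $\Omega(K^{1/2})$ if the game is non-trivial,
2. $\Omega(K^{3/5})$ if (LM) fails,
3. $\Omega(K^{2/3})$ if (P) or (GM) fails,
4. $\Omega(K)$ if (G) fails.

If the reward is flexible, one may take $c=0$.

**Theorem 10.** *Adversarial Lower Bound.* If the reward is not one-sided, adversarial minimax regret is $\Omega(K)$ for some $c$, even under full feedback. If the reward is also flexible, one may take $c=0$.

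Both theorems are proved in Appendix 8.3.

*Proof of Theorem 4:* The upper bounds follow from Theorem 8, and are immediate when $\alpha=1$. Stochastic environments are smooth adversarial, so Theorem 9 applies to both classes. Its bounds also hold for the adversarial class, since the worst sequence is at least as bad as a random one. Theorem 10 gives the remaining claim. $\square$

## 6 Economic Modelling and Policy Implications

### 6.1 Disclosure in Wage Setting and Bilateral Trade

Let $z=(u,v)$. We compare four rewards:

- *profit*, which is (1) with $\lambda=0$;
- *welfare*, which is (1) with $0<\lambda<1$;
- the *talent-hunter* reward $\mathbb 1(v\le x)(u-x)+\lambda_2ux$ of [Gonzalez Perez, 2023], with $\lambda_2>0$;
- *gains from trade*, $(u-v)\mathbb 1(v\le x<u)$, between a seller $v$ and a buyer $u$.

Under every rule below, the learner sees whether the offer is accepted, that is, whether $v\le x$.

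**Corollary 11.** *Rates under Six Disclosure Rules.* With $c=0$ and $M$ sufficiently large, stochastic and smooth adversarial minimax regret is $K^\alpha$ up to logarithmic factors, with $\alpha$ as follows. Adversarial minimax regret is linear in every entry.

| Further information | Profit | Welfare | Talent hunter | Gains from trade |
|---|---|---|---|---|
| (a) the comparison $\mathbb 1(u\le x)$ | $1$ | $1$ | $1$ | $1$ |
| (b) $u$ after acceptance | $2/3$ | $2/3$ | $2/3$ | $2/3$ |
| (c) as (b), and $v$ after refusal | $2/3$ | $2/3$ | $2/3$ | $2/3$ |
| (d) as (b), and $v$ after acceptance with $u\le x$ | $3/5$ | $2/3$ | $2/3$ | $2/3$ |
| (e) $u$ and $v$ after acceptance | $1/2$ | $1/2$ | $2/3$ | $1/2$ |
| (f) $u$ and $v$ always | $1/2$ | $1/2$ | $1/2$ | $1/2$ |

The proof is in Appendix 8.4. Several entries agree with the papers cited in Section 3. Row (a) proves the conjecture that realistic feedback makes the GMP unlearnable. Rows (a) and (b) show that the talent hunter learns faster under asymmetric than under realistic feedback.

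**Whose Information Matters.** For a profit-maximising firm, reservation wages reported by workers who refuse do not improve the exponent. The same reports from hired workers give the full-feedback exponent. Reviewing only unprofitable hires gives an intermediate gain, which disappears once workers' surplus enters the objective.

**Arbitrary Sequences.** Theorem 3 of [Gonzalez Perez, 2023] states a $\tilde{\mathcal O}(K^{2/3})$ bound for the GMP on arbitrary sequences, against all wages. Corollary 11 shows that this statement needs a restriction. Its discretisation step compares the best wage with the best grid wage one period at a time, and that comparison does not carry over to sums. For $\lambda=0$ the obstruction already appears in [Cesa-Bianchi et al., 2024]. Our Theorem 8 recovers the stated rate against the grid, and against all wages under smoothness.

### 6.2 Hiring by Auction

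Two applicants with productivity $1$ and reservation wages $v_1,v_2$ compete for one job, and the firm posts a maximum wage $x$. If only one accepts, that applicant is paid $x$. If both accept, a second-price auction sets the wage. Profit is

$$S(x,z)=\mathbb 1\big(\min(v_1,v_2)\le x\big)\big(1-\min\{x,\max(v_1,v_2)\}\big).$$

The firm always sees how many applicants accept.

**Corollary 12.** *Rates for the Hiring Auction.* With $c=0$, in all three classes of environments (for sufficiently large $M$), minimax regret is, up to logarithmic factors,

1. $K^{2/3}$ if the firm also sees only the wage paid,
2. $K^{3/5}$ if it sees both reservation wages when both applicants accept, and neither otherwise,
3. $K^{1/2}$ if it sees the reservation wage of every applicant who accepts.

The second rule describes a firm that collects sealed bids only when the job is contested. The upper bound in the third case is, after reflection, a result of [Cesa-Bianchi et al., 2017].

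## 7 Conclusion

In a threshold game with bounded marginal densities, the worst-case speed of learning is determined by where the firm must go for two kinds of information: comparisons between wages, and observations of marginal types. Only four exponents result, and one of them requires asymmetric feedback.

Our classification does not cover (i) games with several posted prices, (ii) lower bounds under a bounded joint density, (iii) independent draws without any density bound when the reward is not one-sided, or (iv) lower bounds at $c=0$ for rewards that are not flexible.

## 8 Appendix

### 8.1 Proof of Lemma 6 and Proposition 7

We pass to a finite game on ranks, in which each observability condition becomes a polynomial identity.

**The finite game.** List $W\cup\{x,x'\}$ as $0=t_0<\dots<t_n=1$, with $x=t_a$ and $x'=t_b$. Then $n\le m+3$. Write $[n]=\{1,\dots,n\}$, and let $\operatorname{rk}$ map each interval $(t_{k-1},t_k]$ to $k$.

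Patterns and signals make sense for a rank vector $\omega\in[n]^d$ and an integer wage $k\in\{0,\dots,n\}$. We have $A(k,\operatorname{rk}z)=A(t_k,z)$. Since order expressions commute with $\operatorname{rk}$, the signal $\psi(k,\operatorname{rk}z)$ is obtained from $\psi(t_k,z)$ by ranking the disclosed values.

Let $O_k$ be the vector space of functions $\omega\mapsto h(\psi(k,\omega))$ on $[n]^d$. Let $O_k^b$ be the subspace in which $h$ vanishes on signals that do not disclose $b$.

**Formal rewards.** Take variables $X,X'$ and $Y=(Y_1,\dots,Y_n)$. Obtain the polynomial $Q_{k,\omega}(X,Y)$ from $P_{A(k,\omega)}$ by writing $X$ for the wage and $Y_{\ell(\omega)}$ for each order expression $\ell$.

Given $0=y_0<y_1<\dots<y_n<y_{n+1}=1$, write $\mathbf y=(y_1,\dots,y_n)$ and let $y_\omega$ be the type with coordinates $y_{\omega(j)}$. If exactly $k$ entries of $\mathbf y$ are at most $\xi$, then

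$$S(\xi,y_\omega)=Q_{k,\omega}(\xi,\mathbf y),$$

and $\psi(\xi,y_\omega)$ is $\psi(k,\omega)$ with each disclosed $j$ renamed $y_j$.

Define a linear functional $\mathcal U$ on polynomials of degree at most $m$ by sending a monomial to $U_\tau$ of its factors, evaluated at $X=x$, $X'=x'$ and $Y_k=t_k$. It is well defined because $U_\tau$ is symmetric. Each indicator $\mathbb 1(\tau_j<\cdot)$ is constant on every $(t_{k-1},t_k]$. Hence

$$\tilde S(x',z)-\tilde S(x,z)=\phi(\operatorname{rk}z),\qquad \phi(\omega)=\mathcal U\big[Q_{b,\omega}(X',Y)-Q_{a,\omega}(X,Y)\big].$$

**Conditions (G) and (P).** Assume (G), and let $\delta\in\mathbb R^{[n]^d}$ be orthogonal to $\sum_kO_k$. For every increasing $\mathbf y$, the image of $\delta$ under $\omega\mapsto y_\omega$ is invisible at all wages. Therefore

$$\sum_\omega\delta(\omega)\big[Q_{b,\omega}(X',Y)-Q_{a,\omega}(X,Y)\big]=0 \tag{5}$$

whenever $Y=\mathbf y$, $X\in(y_a,y_{a+1})$ and $X'\in(y_b,y_{b+1})$. These points form a non-empty open set, so (5) is an identity of polynomials. Applying $\mathcal U$ gives $\langle\delta,\phi\rangle=0$. Thus $\phi\in\sum_kO_k$.

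Under (P), the same argument applies to every $\delta$ orthogonal to $O_a+O_b$, and gives $\phi\in O_a+O_b$.

**Conditions (GM) and (LM).** If some $\tau_j$ lies in $(x,x']$, sparsity imposes no restriction and the previous step suffices. Otherwise $b=a+1$ and $\mathbb 1(\tau_j<x)=\mathbb 1(\tau_j<x')$ for all $j$. We may then replace both $X$ and $X'$ by $Y_b$ in the definition of $\phi$.

Assume (GM), and let $\delta$ be orthogonal to $\sum_kO_k^b$. Its image under $\omega\mapsto y_\omega$ is $y_b$-invisible at all wages, so it annihilates $J_{y_b}$. This says that

$$\sum_\omega\delta(\omega)\big[Q_{b,\omega}(Y_b,Y)-Q_{a,\omega}(Y_b,Y)\big]=0 \tag{6}$$

at every increasing $\mathbf y$, and hence identically. Applying $\mathcal U$ shows that $\phi\in\sum_kO_k^b$. Under (LM), the same argument gives $\phi\in O_a^b+O_b^b$.

**Wrapping up.** A decomposition of $\phi$ into elements of the $O_k$, composed with $\operatorname{rk}$, is a representation (3). It is pairwise if it uses only $O_a$ and $O_b$. It is sparse if it uses only the spaces $O_k^b$, because $b$ can be disclosed only when a coordinate lies in $(x,x']$.

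The function $\phi$ and these spaces depend only on $(n,a,b)$, which takes finitely many values. Fixing one decomposition of each available kind for each value proves Lemma 6. $\square$

**Proof of Proposition 7.** We derived from each condition the identities (5) or (6), for finitely many $(n,a,b)$ and all $\delta$ in an explicit rational subspace. Taking a basis and comparing coefficients gives a finite linear system. It remains to show that the system implies the condition.

The system yields the decompositions above. For (G) and (P), integrate (3) against the perturbation in the condition and average over $\tau$.

For (GM) and (LM), let $\delta$ be as in the condition. Take $x'=y$ and $x<y$ so close that no coordinate of a support point lies in $(x,y)$. With probability at least $1-m(y-x)$ we have $b=a+1$. On the support of $\delta$, each term of (3) then vanishes unless $y$ is disclosed, so it integrates to zero. Hence $\delta S_y-\delta S_x=\mathcal O(y-x)$, and letting $x\uparrow y$ gives $\delta J_y=0$. $\square$

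### 8.2 Proof of the Upper Bound on Regret for Algorithm 1

Fix the sequence of types. We may assume that $K$ is large, so that $\gamma\le1/2$. In the first three steps we condition on the history before period $i$ and write $q=q_i$.

**Unbiasedness.** Given $\tau$, the mean of $\hat D(x,x')$ is $\tilde S(x,z_i)-\tilde S(x',z_i)$. The mean of $\hat D_I$ is therefore the $q$-average of $\tilde S(\cdot,z_i)$ over $I$ minus its $q$-average over $I^+$. Telescoping and averaging over $\tau$ gives

$$\mathbb E\,\hat S_i(x)=S(x,z_i)+c(x)-\langle q,S(\cdot,z_i)\rangle. \tag{7}$$

The last term does not depend on $x$.

**Bounding the second moment.** Put $\theta_I=0$ if the rule in Section 5.1 prescribes sparse representations for $I$ and the interval $(\min I^+,\max I^+]$ contains no coordinate of $z_i$ and no $\tau_j$. Otherwise put $\theta_I=1$. Put $e_I=0$ if the rule prescribes pairwise representations, and $e_I=1$ otherwise. By (4) and Lemma 6,

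$$|\hat D_I|\le\begin{cases}C\theta_I\left(\dfrac{\mathbb 1(x_i\in I)}{q(I)}+\dfrac{\mathbb 1(x_i\in I^+)}{q(I^+)}\right)&\text{in an ordinary period,}\\[3mm] C\theta_Ie_I/\gamma&\text{in a probing period.}\end{cases} \tag{8}$$

It follows that

$$q(I)\,\mathbb E[\hat D_I^2\mid\tau]\le C\theta_I\big(1+e_Iq(I)/\gamma\big).$$

Sum this over the blocks of one level. The intervals of different parents are disjoint, so at most $2(d+m)$ blocks with sparse representations have $\theta_I=1$.

- If $\alpha=1/2$, the sum is at most $C$.
- If $\alpha=3/5$, at most $\gamma^{-1/2}$ blocks have $q(I)>\sqrt\gamma$, and each contributes at most $C$. At most $2(d+m)$ other blocks contribute, each at most $C(1+\gamma^{-1/2})$. The sum is at most $CK^{1/5}$.
- If $\alpha=2/3$, the sum is at most $C(N+1/\gamma)\le CK^{1/3}$.

In every case it is at most $CK^{2\alpha-1}$. The Cauchy–Schwarz inequality applied to (4) gives

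$$\mathbb E\sum_xq(x)\hat S_i(x)^2\le CL^2K^{2\alpha-1}. \tag{9}$$

**Range of the estimates.** In an ordinary period, (8) and $q(x)\le q(I)\le q(I^+)$ for $x\in I$ give $q(x)|\hat S_i(x)|\le C_0L$. This defines $C_0$.

In a probing period, $\eta|\hat S_i(x)|$ is at most $C\eta$ if $\alpha=1/2$, and at most $CLK^{1-2\alpha}$ otherwise. Hence, for large $K$, every $x$ satisfies

$$\eta\hat S_i(x)\le1\quad\text{or}\quad q(x)\hat S_i(x)\le\beta/2. \tag{10}$$

**Stability.** Let $\Phi_i$ be the objective maximised by $q_i$, and let $\mathcal B$ be the Bregman divergence of $\Psi$. The barrier makes $q_i$ interior, so $\Phi_i(q_{i+1})=\Phi_i(q_i)-\mathcal B(q_{i+1},q_i)$. Telescoping and using $\Phi_{K+1}(p)\le\Phi_{K+1}(q_{K+1})$, we obtain for every interior distribution $p$

$$\sum_i\langle p-q_i,\hat S_i\rangle\le\Psi(p)-\Psi(q_1)+\sum_i\big[\langle q_{i+1}-q_i,\hat S_i\rangle-\mathcal B(q_{i+1},q_i)\big]. \tag{11}$$

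Consider one coordinate of a bracket, and abbreviate $q=q_i(x)$, $q'=q_{i+1}(x)$ and $g=\hat S_i(x)$. It equals

$$(q'-q)g-\frac1\eta\Big(q'\log\frac{q'}q-q'+q\Big)-\beta\Big(\frac{q'}q-1-\log\frac{q'}q\Big).$$

Both subtracted terms are non-negative. If $\eta g\le1$, drop the second and maximise over $q'>0$. This gives the bound $(q/\eta)(e^{\eta g}-1-\eta g)\le\eta qg^2$.

If $\eta g>1$, then $s=qg/\beta\in(0,1/2]$ by (10). Drop the first term and maximise. This gives

$$\beta\big(-s-\log(1-s)\big)\le\beta s^2\le qg\le\eta qg^2.$$

Each bracket in (11) is therefore at most $\eta\sum_xq_i(x)\hat S_i(x)^2$.

**Wrapping up.** Let $p$ put weight $1-1/K$ on the best grid wage and spread the rest uniformly. This changes the benchmark by at most $C$. Since $q_1$ is uniform, $\Psi(p)-\Psi(q_1)\le\eta^{-1}\log N+\beta N\log K$. Probing costs at most $C\gamma K$. By (7), (9) and (11), regret against the grid is at most

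$$C+\frac{\log N}\eta+\beta N\log K+C\eta L^2K^{2\alpha}+C\gamma K=\mathcal O(K^\alpha\log^2K),$$

where we used $N\le2K^{1-\alpha}\le2K^\alpha$.

**Approximation error.** In a smooth adversarial environment, apply this bound conditionally on the sequence. By (2), $x\mapsto\mathbb E S(x,z_i)$ is Lipschitz with constant $\Lambda(1+2dM)$. Restricting to the grid therefore costs at most $CK/N\le CK^\alpha$.

Now let the reward be one-sided, and put $j^\pm(y)=\sup_z\pm J_y(z)\ge0$. For $y,y'\in(0,1)$, the increasing bijection of $[0,1]$ with two linear pieces that sends $y$ to $y'$ moves no point by more than $|y-y'|$. Applying it to types gives

$$|j^\pm(y)-j^\pm(y')|\le2\Lambda|y-y'|.$$

At any $x\in(0,1)$, either $j^-(x)=0$ or $j^+(x)=0$. Round $x$ up to the grid in the first case and down in the second. By (2), this lowers $S(x,z)$ by at most $(2d+1)\Lambda/(N-1)$ for every $z$. Since $c$ is Lipschitz, the total cost is again at most $CK^\alpha$. This proves Theorem 8. $\square$

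### 8.3 Proof of the Lower Bounds

**Information inequalities.** We use the following standard facts; see [Lattimore and Szepesvári, 2020, Chapters 14 and 15]. Suppose that, at each wage $\xi$, the signal laws under type distributions $\mu$ and $\mu'$ have relative entropy at most $\kappa(\xi)$. Then the laws of the full history have relative entropy $\mathrm{KL}\le\mathbb E_\mu\sum_i\kappa(x_i)$. By Pinsker's inequality, every count of periods $n$ satisfies

$$|\mathbb E_\mu n-\mathbb E_{\mu'}n|\le K\sqrt{\mathrm{KL}/2}. \tag{12}$$

Also, if $d\mu'/d\mu=1+\varphi$ with $|\varphi|\le1/2$, then $\mathrm{KL}(\mu,\mu')\le\int\varphi^2d\mu$. Passing to signals cannot increase relative entropy.

**Two distant wages.** Let $\delta$ be a perturbation of total mass zero, with $|\delta|$ a probability measure and $\delta S_{x'}>\delta S_x$. Move $x$ and $x'$ slightly to the right, or to the left if equal to $1$. This preserves the inequality and all patterns on the support. We may thus assume that both wages are interior and differ from all coordinates of support points. Choose $r>0$ so that these coordinates are more than $2r$ away from $x$, $x'$ and $1$.

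Add the same shift $s$, uniform on $[0,r]$, to all coordinates. Let $\bar\delta$ and $\mu$ be the resulting averages of $\delta$ and $|\delta|$. Then $\mu$ is $(1/r)$-smooth and $|\bar\delta|\le\mu$. By (2), $D(\xi)=\bar\delta S_\xi$ is Lipschitz, say with constant $\Lambda'$. For small $r$ we have $\Delta=D(x')-D(x)>0$. Define

$$c(\xi)=-\mu S_\xi-(\Lambda'+1)\operatorname{dist}(\xi,\{x,x'\}),\qquad\mu_\pm=\mu\pm\epsilon\bar\delta,\qquad0<\epsilon\le1/5.$$

Under $\mu_+$, a wage $\xi$ loses at least $\operatorname{dist}(\xi,\{x,x'\})$ relative to $x'$, and a further $\epsilon\Delta$ if it is at least as close to $x$ as to $x'$. The symmetric statement holds under $\mu_-$. Let $n$ count the wages closer to $x$ than to $x'$, and let $n_{\rm out}$ count those more than $r$ from both. By (12), the two regrets satisfy

$$\mathcal R_++\mathcal R_-\ge\epsilon\Delta\big(\mathbb E_+n+K-\mathbb E_-n\big)+r\,\mathbb E_+n_{\rm out}\ge\epsilon\Delta K\big(1-\sqrt{\mathrm{KL}/2}\big)+r\,\mathbb E_+n_{\rm out}.$$

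Each period contributes at most $C\epsilon^2$ to $\mathrm{KL}$. Let $\epsilon_0>0$ be a small constant.

- If the game is non-trivial, a suitable $\delta$ is half the difference of two point masses. Taking $\epsilon=\epsilon_0K^{-1/2}$ gives $\Omega(K^{1/2})$.
- If (P) fails, take $\delta$ invisible at $x$ and $x'$, which forces total mass zero. At wages within $r$ of either, the shift changes no pattern and translates all disclosed values. The two signal laws agree there, so $\mathrm{KL}\le C\epsilon^2\mathbb E_+n_{\rm out}$. Take $\epsilon=\epsilon_0K^{-1/3}$. Either $\mathbb E_+n_{\rm out}\ge K^{2/3}$ or $\mathrm{KL}\le1/2$, and both give $\Omega(K^{2/3})$.
- If (G) fails, take $\delta$ invisible at every wage. So is each of its shifts. Then $\mathrm{KL}=0$, and $\epsilon=1/5$ gives $\Omega(K)$.

**Many close wages.** Suppose (LM) fails. Choose $y$ and a perturbation $\delta$ that is $y$-invisible at $y^-$ and $y$, with $|\delta|$ a probability measure and $\delta J_y=2\Delta>0$. If (GM) also fails, choose $\delta$ to be $y$-invisible at every wage.

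Take $r>0$ so small that $2\Lambda r\le\Delta$, that $[y-3r,y+3r]\subset(0,1)$, and that every coordinate of a support point other than $y$ is more than $3r$ away from $y$ and $1$. Put $T=[y-r,y+r]$. For $t\in T$ and $s\in[0,r]$, obtain $z^{t,s}$ from $z$ by replacing the coordinates equal to $y$ with $t$ and adding $s$ to the others. This relabelling of values is strictly increasing. Let $\delta^{t,s}$ be the image of $\delta$.

Let $\mu_0$ be the law of $z^{t,s}$ when $z\sim|\delta|$ and $t,s$ are uniform, all independent. Divide $[y-r/2,y+r/2)$ into $B\ge4$ half-open intervals $T_k$ of length $r/B$, with midpoints $x_k^*$. Let $\chi_k$ be $1$ on the left half of $T_k$, $-1$ on its right half, and $0$ elsewhere.

For $0<\epsilon\le1/2$, define $\mu_k$ by reweighting $(z,t,s)$ with the density $1+\epsilon\chi_k(t)\operatorname{sgn}\delta(z)$. All these distributions are $(2/r)$-smooth, and

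$$\mu_k-\mu_0=\frac\epsilon{2r}\int\chi_k(t)\,\mathbb E_s\delta^{t,s}\,dt. \tag{13}$$

Set $c(\xi)=-\mu_0S_\xi-\operatorname{dist}(\xi,T)$. Let $n_k$ count the wages in $T_k$, and let $n_{\rm out}$ count those more than $2r$ from $y$.

**Payoffs.** Under $\mu_0$, regret against $y$ satisfies $\mathcal R_0\ge r\,\mathbb E_0n_{\rm out}$.

The reward $S(x_k^*,z^{t,s})$ is within $\Lambda r$ of $S(y,z)$ if $t\le x_k^*$, and within $\Lambda r$ of $S(y^-,z)$ otherwise. Hence (13) gives

$$(\mu_k-\mu_0)S_{x_k^*}\ge\frac{\epsilon}{4B}(2\Delta-2\Lambda r)\ge\frac{\epsilon\Delta}{4B}.$$

If $\xi\notin T_k$, patterns at $\xi$ do not vary with $t\in T_k$, so $S(\xi,z^{t,s})$ is $\Lambda$-Lipschitz in $t$ there. Since $\chi_k$ integrates to zero,

$$|(\mu_k-\mu_0)S_\xi|\le\frac{\epsilon\Lambda r}{2B^2}\le\frac{\epsilon\Delta}{8B}.$$

The mean payoff under $\mu_k$ is continuous, and is therefore maximised in $T_k$. Regret against a maximiser satisfies

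$$\mathcal R_k\ge\frac{\epsilon\Delta}{8B}\big(K-\mathbb E_kn_k\big). \tag{14}$$

**Signals.** At any wage, the relative entropy between the signal laws under $\mu_0$ and $\mu_k$ is at most that between the laws of $(z,t,s)$. This is at most $\epsilon^2/(2B)$.

Call $\xi$ *blind* if $|\xi-y|\le2r$. If (GM) fails, call every wage blind. Fix a blind $\xi$. For each $(t,s)$, the signal $\psi(\xi,z^{t,s})$ is a relabelled copy of $\psi(\xi',z)$, for a wage $\xi'$ that is the same for all support points $z$. If $|\xi-y|\le2r$, then $\xi'$ is $y$ or $y^-$. By the choice of $\delta$, the support points whose signal discloses $t$ contribute zero to the image of $\delta^{t,s}$.

Both the set of remaining support points and their signals depend on $t$ only through $\mathbb 1(t\le\xi)$. Thus the image of $\mathbb E_s\delta^{t,s}$ under $\psi(\xi,\cdot)$ is one signed measure $\nu_1$ for all $t\le\xi$, and another, $\nu_0$, for all $t>\xi$. The signal law under $\mu_0$, given $t$, dominates $|\nu_1|$ or $|\nu_0|$ respectively.

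By (13), the signal laws under $\mu_k$ and $\mu_0$ agree if $\xi\notin T_k$. If $\xi\in T_k$, they differ by

$$\frac\epsilon{2r}\Big(\int_{t\le\xi}\chi_k(t)\,dt\Big)(\nu_1-\nu_0),$$

and the coefficient lies in $[0,\epsilon/(4B)]$. Both $t\le\xi$ and $t>\xi$ have probability at least $1/4$, so the signal law under $\mu_0$ dominates $(|\nu_0|+|\nu_1|)/4$. The likelihood ratio is therefore within $\epsilon/B$ of one.

Combining the cases, the histories under $\mu_0$ and $\mu_k$ have relative entropy

$$\mathrm{KL}_k\le\frac{\epsilon^2}{B^2}\,\mathbb E_0n_k+\frac{\epsilon^2}{2B}\,\mathbb E_0n_{\rm out},$$

and the second term is absent if (GM) fails.

**Tuning parameters.** Choose $k$ with $\mathbb E_0n_k\le K/B$. If $\mathrm{KL}_k\le1/2$, then (12) gives $\mathbb E_kn_k\le3K/4$, and (14) gives $\mathcal R_k\ge\epsilon\Delta K/(32B)$.

- If (GM) fails, take $\epsilon=1/2$ and $B=\lceil K^{1/3}\rceil$. Then $\mathrm{KL}_k\le1/4$, and $\mathcal R_k=\Omega(K^{2/3})$.
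- If (LM) fails, take $B=\lceil K^{1/5}\rceil$ and $\epsilon=1/(2B)$. If $\mathbb E_0n_{\rm out}\ge K^{3/5}$, then $\mathcal R_0\ge rK^{3/5}$. Otherwise $\mathrm{KL}_k\le1/4+1/8$, and $\mathcal R_k\ge\Delta K/(64B^2)=\Omega(K^{3/5})$.

**Jumps of both signs.** We adapt the nested-interval argument used in [Cesa-Bianchi et al., 2021] and [Cesa-Bianchi et al., 2024]. Suppose $\Delta=\min\{J_y(z),-J_y(z')\}>0$. Choose $0<r<\Delta/(12\Lambda)$ so that $[y-2r,y+2r]$ lies in $(0,1)$ and contains no coordinate of $z$ or $z'$ other than $y$. Put $T=[y-r,y+r]$ and $c(\xi)=-(2\Lambda/r)\operatorname{dist}(\xi,T)$.

Start from the interval $T$. In each period, let $t$ be the midpoint of the current interval and toss a fair coin. On heads, present $z^{t,0}$ and keep the right half. On tails, present $(z')^{t,0}$ and keep the left half.

The midpoint $x^*$ of the final interval lies above every $t$ used on heads and below every $t$ used on tails. Its expected payoff per period is at least $V-\Lambda r$, where

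$$V=\tfrac12\big(S(y,z)+S(y^-,z')\big).$$

The firm posts its wage before the toss. A wage within $2r$ of $y$ lies on the same side of $t$ under both outcomes, so it earns at most $V-\Delta/2+2\Lambda r$ in expectation. Any other wage earns at most $-\Lambda$. This is at most $V-\Delta/2$, which is an average of two values of the $P_A$. The expected loss against $x^*$ is thus at least $K(\Delta/2-3\Lambda r)\ge K\Delta/4$, and some fixed sequence is at least as bad.

**Removing the transfer schedule.** Each construction above uses a schedule $c$ and an interval $[a,b]\subset(0,1)$, both independent of $K$, and bounds the loss against a comparison wage $x^*\in[a,b]$. Let the reward be flexible. Take $\rho$ from Definition 3 with $f=c$, and put $\theta=1/(1+\rho(\Omega))$.

Dilute the sequence as follows. Independently in each period, keep the type with probability $\theta$, and otherwise replace it with a draw from $\rho/\rho(\Omega)$. Dilution preserves independence and smoothness, with a new bound $M$ independent of $K$.

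Any policy for the diluted sequence can be run on the original one, by simulating the replacements and their signals. Given the original type $z_i$, a wage $\xi$ has diluted expected reward $\theta\big(S(\xi,z_i)+\rho S_\xi\big)$. Flexibility gives

$$\rho S_{x^*}-\rho S_\xi\ge c(x^*)-c(\xi).$$

Both $x_i$ and $x^*$ are independent of the replacement in period $i$. The policy's loss against $x^*$ on the diluted sequence, with no transfers, is therefore at least $\theta$ times the simulating policy's loss on the original sequence with schedule $c$. This completes the proofs of Theorems 9 and 10. $\square$

### 8.4 Proof of Corollaries 11 and 12

By Theorem 4, it suffices to check flexibility, the signs of the jumps, and the observability conditions.

**Flexibility.** Fix $0<a<b<1$ and a function $f$ with Lipschitz constant $\kappa>0$. Put $\bar u=(1+b)/2$.

*Profit and welfare.* Let $u$ be uniform on $(b,1)$, independently of $v$, and write $F(x)=\rho(v\le x)$. The slope of $\rho S_x$ is $(\bar u-x)F'-(1-\lambda)F$. On $[0,b]$, solve the linear equation

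$$(\bar u-x)F'=(1-\lambda)F+p,\qquad F(0)=0,$$

where $p=2\kappa/(a(1-\lambda))$ on $[0,a]$ and $p=f'$ on $(a,b]$. Keep $F$ constant after $b$.

On $[0,a]$ we have $F'\ge p$, so $(1-\lambda)F(a)\ge2\kappa$. Hence $F'$ stays positive and bounded on $[a,b]$. The slope of $\rho S_x$ is at least $\kappa$ before $a$, equals $f'$ on $[a,b]$, and is at most $-2\kappa$ after $b$, as required. The construction also works with $u\equiv1$.

*Talent hunter.* The measure built for profit now gives an additional linear term with positive slope. Add workers with $u=v$ uniform on $(0,e)$, where $e=\min(a,1/\lambda_2)$. Per unit of mass they contribute

$$\mathbb E\min(x,v)-(1-\lambda_2e/2)x.$$

Choose their mass so that the linear terms cancel. What remains is non-decreasing, and constant on $[a,1]$.

*Gains from trade.* Add two measures. In the first, $u$ is uniform on $(b,1)$ and $v$ has density $\kappa/(\bar u-v)$ on $(0,b)$. It contributes slope $\kappa$ before $b$ and a non-positive slope after $b$. In the second, $v$ is uniform on $(0,a)$ and $u$ has density $p(u)/(u-a/2)$ on $(a,1)$, where $p=\kappa-f'$ on $(a,b)$ and $p=\kappa$ on $(b,1)$. It contributes a non-negative slope before $a$ and slope $-p$ after $a$. The total slope is at least $\kappa$ before $a$, equals $f'$ on $[a,b]$, and is at most $-\kappa$ after $b$.

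*Hiring auction.* Give $v_1$ the measure built for profit with $u\equiv1$, and let $v_2$ be uniform on $(b,1)$. Nothing changes on $[0,b]$. For $x>b$,

$$\rho S_x-\rho S_b=-F(b)\,\mathbb E[\min(x,v_2)-b]\le-F(b)(x-b)/2\le-\kappa(x-b).$$

**Jumps.** For profit, welfare and the talent hunter, $J_y=(u-y)\mathbb 1(v=y)$. For gains from trade,

$$J_y=(u-y)\mathbb 1(v=y<u)-(y-v)\mathbb 1(v<y=u).$$

None of these rewards is one-sided. For the auction, $J_y=(1-y)\mathbb 1(\min(v_1,v_2)=y)\ge0$.

**Observability in Corollary 11.** Write $[u,v]$ for a unit point mass.

*Rule (a).* Take $v_1<v_2<u_1<u_2$ and

$$\delta=[u_1,v_1]+[u_2,v_2]-[u_1,v_2]-[u_2,v_1].$$

At every wage, one of the two comparisons is constant on the support, so $\delta$ is invisible. For all four rewards, $\delta S_0=0$ while $\delta S_{v_1}=u_1-u_2$. Thus (G) fails.

*Rules (b) and (c).* Under (b), a perturbation invisible everywhere annihilates $h(u)\mathbb 1(v\le\xi)$ for all $h$ and $\xi$. Each of the four rewards is a sum or integral of such functions, because $(x-v)^+=\int_0^x\mathbb 1(v\le\xi)\,d\xi$. Hence (G) holds under (b), and also under the more informative rules (c) to (f). Under (b) and (c), the perturbation $[u_1,y]-[u_2,y]$ with $y<u_1<u_2$ violates (GM).

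*Rule (d).* The wage $1$ discloses the whole type, so (GM) holds. The perturbation $[u,y]$ with $u>y$ violates (LM). Profit is a function of the wage and the signal, so it satisfies (P). For welfare and gains from trade, (P) is violated at the wages $0$ and $x$ by $[u,v_1]-[u,v_2]$ with $v_1<v_2<x<u$. For the talent hunter, it is violated at the wages $0$ and $x$ by $[u_1,v]-[u_2,v]$ with $u_1\ne u_2$ and $0<x<v$.

*Rules (e) and (f).* Each jump is a function of the signal at $y$ that vanishes unless $y$ is disclosed, so (LM) holds. The reward is a function of the wage and the signal, which gives (P), except for the talent hunter under (e). There the last perturbation above still violates (P).

**Observability in Corollary 12.** Profit is observed under all three rules, so (P) holds. Under the first, the unit mass at $(y,v_2)$ with $v_2>y$ never discloses $y$, and so violates (GM). Under the second, the same mass violates (LM), while (GM) holds because the wage $1$ discloses the whole type. Under the third, the jump is a function of the signal at $y$ that vanishes unless $y$ is disclosed, so (LM) holds. $\square$
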